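\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\SLAM}{\textbf{SLAM}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\tf{\tilde{f}}
\def\tg{\tilde{g}}
\def\sF{\mathcal{F}}
\def\sT{\mathcal{T}}
\def\sB{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Stochastic LineseArch Method (SLAM) under Mean-Square Smoothness:
The Critical Dimension is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
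We determine when the Stochastic LineseArch Method (\SLAM) of
\cite{Wang2025,Wang2026} keeps its guarantees if the sampled gradients are Lipschitz
continuous only in $q$th mean, $1<q<\infty$. The answer depends on the dimension $n$.
If $n<2q$ and the stepsize-resetting periods are bounded, the iteration and sample
complexities remain $\mathcal{O}(\epsilon^{-2})$ and $\mathcal{O}(\epsilon^{-4})$.
If $n\ge 2q$, every smooth objective admits an arbitrarily small unbiased noise under
which \SLAM{} stays near its initial point with high probability, however large the
batches are. Thus the standard assumption of mean-square smoothness suffices if and
only if $n\le3$. Below the threshold, the worst-case expected squared residual is
proportional to the resetting period, up to a logarithmic factor, and without
resetting the complexity is at least exponential in $1/\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}
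We study the composite problem
\begin{align}
\min_{x\in\R^n}\ \phi(x)\,\triangleq\, f(x)+r(x),\quad\text{where }
f(x)\,\triangleq\,\E[\,F(x,\xi)\,], \label{eq:problem}
\end{align}
the random vector $\xi$ takes values in a set $\Xi$, and $r$ is convex. Wang,
Shanbhag, and Xie~\cite{Wang2025} introduced \SLAM{} for \eqref{eq:problem}. It is a
proximal stochastic gradient method that uses one mini-batch both to form the
direction and to run an Armijo linesearch, and that resets its trial stepsize
periodically. In \cite{Wang2026}, they show that $\mathcal{O}(\epsilon^{-2})$
iterations and $\mathcal{O}(\epsilon^{-4})$ samples bring the expected residual below
$\epsilon$, in any dimension and for any resetting periods. Their analysis retains one
strong hypothesis, the first of the following two.
\begin{enumerate}[label=(\roman*)]
\item \underline{\em Uniform smoothness:}
$\|\nabla F(x,\xi)-\nabla F(y,\xi)\|\le L\|x-y\|$ for all $x$, $y$, and $\xi$.
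\item \underline{\em Mean-square smoothness:}
$\E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le L^2\|x-y\|^2$ for all $x$ and $y$.
\end{enumerate}
Condition (ii) is the usual assumption for variance-reduced methods, which also
evaluate one sample at several points \cite{Fang2018,Arjevani2023}. \emph{Does it
suffice for \SLAM?}

Existing results do not settle this question. The same-batch linesearch analyses in
\cite{Vaswani2019,Zhang2026}, and the extragradient analysis in \cite{Xiao2026},
assume uniformly Lipschitz samples. Iusem et al.~\cite{Iusem2019} allow a random
Lipschitz constant with finite moments in an extragradient method, and
\cite{Wang2025,Xiao2026} remark that a similar extension of their results is
possible. These conditions take the supremum over $(x,y)$ inside the expectation,
whereas (ii) takes it outside.

We show that the answer is yes for $n\le3$ and no for $n\ge4$. More generally, replace
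the exponent $2$ in (ii) by $q\in(1,\infty)$, and let $K$ be the iteration budget.
\begin{itemize}
\item If $n<2q$, periods of length at most $p$ and batches proportional to $K$ give
an expected squared residual of $\mathcal{O}(p/K)$ (Theorem~\ref{thm:upper}).
\item If $n\ge2q$, \SLAM{} has no complexity guarantee, even for
$f(x)=\frac12\|x\|^2$ and an arbitrarily small initial stepsize. One noise
distribution defeats all large budgets at once (Theorem~\ref{thm:stall}).
\item The factor $p$ is necessary up to $\log K$, already for $n=1$
(Theorem~\ref{thm:period}). Hence resetting, which plays no role in the bounds of
\cite{Wang2026}, is essential for every finite $q$.
\end{itemize}

Two devices come from \cite{Wang2026}: a union bound over a finite grid of stepsizes,
and the comparison of each trial point with its true-gradient counterpart.
Controlling the sampling error over a small ball that contains the trial point goes
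back to \cite{Iusem2019}. The condition $n<2q$ is the one under which functions in the
Sobolev space $W^{2,q}(\R^n)$ are bounded, and we use the classical tools on its two
sides, namely Kolmogorov's chaining and logarithmic cutoffs \cite{Adams1996}. Our
counterexample is related to constructions in which gradient descent overfits because
its iterates reveal the sample \cite{Amir2021,Schliserman2024}. There the dimension
grows with the sample size, while here both the dimension and the distribution are
fixed.

\medskip\noindent\textbf{Use of AI.} This note, including its proofs, was written by
an AI system.

\medskip\noindent\textbf{Notation.} We write $\N=\{0,1,\ldots\}$ and
$\dom(r)=\{x\mid r(x)<\infty\}$. The symbol $\|\bullet\|$ stands for the Euclidean
norm or the induced matrix norm, and $B(x,\rho)$ is a closed ball. For a random
vector $Z$, we set $\|Z\|_{q}\triangleq(\E\|Z\|^q)^{1/q}$.

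\section{Assumptions and Algorithm}\label{sec:setup}
Assumptions~\ref{ass:prox} and~\ref{ass:var} are those of \cite{Wang2026}.
\textbf{Assumption~\ref{ass:F} replaces uniform smoothness}, which formally
corresponds to $q=\infty$. Throughout, $F$ is jointly measurable and
$q\in(1,\infty)$.

\begin{assumption}\label{ass:prox}
The functions $f$ and $r$ are proper and closed, and $r$ and $\dom(f)$ are convex.
The set $\mathrm{int}(\dom(f))$ contains $\dom(r)$, and $f$ has a continuous gradient
$g$ on it. Moreover, $\phi_{\inf}\triangleq\inf\phi>-\infty$. \hfill$\Box$
\end{assumption}

\begin{assumption}[Smoothness in $q$th mean]\label{ass:F}
Each $F(\bullet,\xi)$ is continuously differentiable on $\mathrm{int}(\dom(f))$, and
there is $L>0$ such that
$\|\nabla F(x,\xi)-\nabla F(y,\xi)\|_q\le L\|x-y\|$ for all $x,y\in\dom(r)$.
\hfill$\Box$
\end{assumption}

\begin{assumption}\label{ass:var}
A sampled function can be evaluated repeatedly. For some $\sigma>0$ and all
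$x\in\dom(r)$, we have $\E[F(x,\xi)]=f(x)$, $\E[\nabla F(x,\xi)]=g(x)$, and
$\E\|\nabla F(x,\xi)-g(x)\|^2\le\sigma^2$. \hfill$\Box$
\end{assumption}

By Jensen's inequality, $g$ is $L$-Lipschitz on $\dom(r)$. Iteration $k$ draws $N_k$
i.i.d.\ samples $\xi_{k,i}$, independently of the $\sigma$-algebra $\sF_k$ generated
by the earlier batches. Set
\begin{align*}
\tf_k\triangleq\frac1{N_k}\sum_{i=1}^{N_k}F(\bullet,\xi_{k,i}),\qquad
\tg_k\triangleq\nabla\tf_k,\qquad \tilde\phi_k\triangleq\tf_k+r,\qquad
h_k\triangleq f-\tf_k,\qquad v_k\triangleq\frac{\sigma}{\sqrt{N_k}}.
\end{align*}
Then $\E\|\nabla h_k(x)\|^2\le v_k^2$ at each fixed $x\in\dom(r)$. Let
$\prox_{tr}(x)$ be the minimizer of $r+\frac1{2t}\|\bullet-x\|^2$. The true and
sampled residuals are
\begin{align*}
G_t(x)\triangleq\tfrac1t\big(x-\prox_{tr}(x-tg(x))\big)\quad\text{and}\quad
\tilde G^k_t(x)\triangleq\tfrac1t\big(x-\prox_{tr}(x-t\tg_k(x))\big).
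\end{align*}
The trial point $x_k(t)\triangleq x_k-t\tilde G^k_t(x_k)$ is accepted if
\begin{align}\label{eq:armijo}
\tilde\phi_k(x_k(t))-\tilde\phi_k(x_k)\le-\alpha D_k(t),\quad\text{where }
D_k(t)\triangleq\tfrac1t\|x_k(t)-x_k\|^2=t\|\tilde G^k_t(x_k)\|^2.
\end{align}
As in \cite{Wang2026}, accuracy is measured by $\E\|G_s(x_{R_K})\|$, where $R_K$ is
uniform on $\{0,\ldots,K-1\}$ and independent of the samples.

\begin{algorithm}[H]
\caption{\SLAM{} \cite[Algorithm~1]{Wang2025}}\label{alg:slam}
\begin{algorithmic}[1]
\Require $x_0\in\dom(r)$; $\alpha,\beta\in(0,1)$; $s>0$; positive integers $\{N_k\}$
and $\{p_j\}$.
\State Split the iterations into consecutive periods of lengths $p_0,p_1,\ldots$
\For{$k=0,\ldots,K-1$}
\State Draw the $k$th batch.
\State Let $t_k^{\rm init}\gets s$ if $k$ is the first index of a period, and
$t_k^{\rm init}\gets t_{k-1}$ otherwise.
\State Let $t_k$ be the first of
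$t_k^{\rm init},\beta t_k^{\rm init},\beta^2t_k^{\rm init},\ldots$ that satisfies
\eqref{eq:armijo}.
\State $x_{k+1}\gets x_k(t_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Scope of Assumption~\ref{ass:F}]
Let $F(x,(a,b))=|a^\top x-b|^\nu$ with $3/2<\nu<2$. Suppose that $(a,b)$ and
$\dom(r)$ are bounded and that $b$ has a uniformly bounded conditional density given
$a$. Then $\E|a^\top x-b|^{2\nu-4}$ is bounded in $x$, so integrating the Hessian
along segments gives Assumption~\ref{ass:F} with $q=2$. Yet a sampled gradient is not
Lipschitz when the hyperplane $a^\top x=b$ meets the interior of $\dom(r)$.
\end{remark}

\section{Convergence analysis}\label{sec:upper}
Assumptions~\ref{ass:prox}--\ref{ass:var} are in force throughout this section. We
begin with standard facts.

\begin{lemma}\label{lem:basic}
Let $x\in\dom(r)$, $0<t\le s$, and $d=x_k(t)-x_k$.
\begin{enumerate}[label=(\roman*)]
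\item $\|G_s(x)\|\le\|G_t(x)\|$ and $t\|G_t(x)\|\le s\|G_s(x)\|$, and likewise for
$\tilde G^k$.
\item $\|\tilde G^k_t(x)-G_t(x)\|\le\|\tg_k(x)-g(x)\|$, and $G_s$ is Lipschitz on
$\dom(r)$ with constant $L_s\triangleq L+2/s$.
\item $r(x_k(t))-r(x_k)\le-\tg_k(x_k)^\top d-D_k(t)$.
\item The linesearch terminates. If $\tg_k$ is $\Lambda$-Lipschitz, then
\eqref{eq:armijo} holds whenever $t\le2(1-\alpha)/\Lambda$, so
$t_k\ge\min\{t_k^{\rm init},2(1-\alpha)\beta/\Lambda\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is \cite[Lemma~2(i)]{Wang2026}, which uses only Assumption~\ref{ass:prox}.
Parts (ii) and (iii) follow from the nonexpansiveness and the optimality condition of
the proximal map. The second claim of (iv) follows from (iii) and the descent lemma.
For termination, if $\tilde G^k_s(x_k)=0$, then $d=0$ and \eqref{eq:armijo} holds.
Otherwise $d\neq0$ and $d\to0$ as $t\downarrow0$, and (i) and (iii) give
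\[
\tilde\phi_k(x_k(t))-\tilde\phi_k(x_k)+\alpha D_k(t)\le
o(\|d\|)-(1-\alpha)\|\tilde G^k_s(x_k)\|\,\|d\|,
\]
which is negative for small $t$.
\end{proof}

The dimension enters the convergence proof only through the next lemma.

\begin{lemma}[Local oscillation of the sampling error]\label{lem:chain}
Suppose that $n<2q$, and let $C_0\triangleq108/(2^{2-n/q}-1)$. For each fixed
$y\in\dom(r)$ and $\rho>0$,
\begin{align*}
\E\Big[\sup_{z\in\dom(r)\cap B(y,\rho)}|h_k(z)-h_k(y)|\Big]\le v_k\rho+C_0L\rho^2.
\end{align*}
\end{lemma}
\begin{proof}
Write $h=h_k$ and $T_u(z)\triangleq h(u)+\nabla h(u)^\top(z-u)$. For
$u,u'\in\dom(r)$, Minkowski's inequality and integration along the segment give
\begin{align}\label{eq:taylor}
\|\nabla h(u)-\nabla h(u')\|_q\le2L\|u-u'\|,\qquad
\|h(u)-T_{u'}(u)\|_q\le L\|u-u'\|^2.
\end{align}
Let $\rho_j=2^{-j}\rho$ and $\mathcal Z_0=\{y\}$. For $j\ge1$, let $\mathcal Z_j$ be a
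maximal $\rho_j$-separated subset of $\dom(r)\cap B(y,\rho)$. Comparing volumes gives
$|\mathcal Z_j|\le(3\cdot2^j)^n$. Assign to each $u\in\mathcal Z_j$ a parent
$u'\in\mathcal Z_{j-1}$ with $\|u-u'\|\le2\rho_j$, and set
\begin{align*}
Y_j\triangleq\max_{u\in\mathcal Z_j}
\big\{|h(u)-T_{u'}(u)|+2\rho_j\|\nabla h(u)-\nabla h(u')\|\big\}.
\end{align*}
By \eqref{eq:taylor}, each expression in braces has $L^q$ norm at most $12L\rho_j^2$.
Hence
\[
\E[Y_j]\le12L\rho_j^2|\mathcal Z_j|^{1/q}\le108L\rho^2\,2^{-j(2-n/q)},
\]
and $\sum_{j\ge1}\E[Y_j]\le C_0L\rho^2$.

Let $z\in\mathcal Z_J$ have ancestors $z=u_J,u_{J-1},\ldots,u_0=y$. Then
$\|z-u_j\|\le2\rho_j$, so
\begin{align*}
T_{u_j}(z)-T_{u_{j-1}}(z)=h(u_j)-T_{u_{j-1}}(u_j)
+(\nabla h(u_j)-\nabla h(u_{j-1}))^\top(z-u_j)
\end{align*}
is at most $Y_j$ in absolute value. Since $T_z(z)=h(z)$, summing over $j$ gives
$|h(z)-h(y)|\le\rho\|\nabla h(y)\|+\sum_{j\ge1}Y_j$. By continuity, this bound extends
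from $\bigcup_J\mathcal Z_J$ to $\dom(r)\cap B(y,\rho)$. Taking expectations completes
the proof.
\end{proof}

Under Assumption~\ref{ass:F}, the stepsizes need not have a deterministic lower
bound. We show instead that a large residual makes it likely that the linesearch
stops on a fixed finite grid. Let $c$ be the largest number $s\beta^j$, $j\in\N$, not
exceeding $(1-\alpha)/L$, and let
$\sT\triangleq\{s\beta^j\mid j\in\N,\ s\beta^j\ge c\}$. Define
\begin{gather*}
\theta\triangleq\frac{\alpha(1-\alpha)}4,\qquad
\gamma\triangleq\min\Big\{\frac12,\frac{\alpha c}{32Ls^2}\Big\},\qquad
\lambda\triangleq\frac{2|\sT|+1}{\gamma},\\
M\triangleq\frac{4\lambda s(2+C_0sL\lambda)}{\theta c},\qquad
\Gamma\triangleq s+Ls^2+\Big(Ls^2+\frac{\alpha c}{32}\Big)M^2.
\end{gather*}

\begin{lemma}[Expected descent]\label{lem:descent}
If $n<2q$, then for every $k$,
\begin{align*}
\E\Big[\phi(x_{k+1})-\phi(x_k)+\frac\alpha4D_k(t_k)\,\Big|\,\sF_k\Big]
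\le-\frac{\alpha c}{32}\|G_s(x_k)\|^2\,\mathbf 1_{\{t_k^{\rm init}\ge c\}}
+\frac{\Gamma\sigma^2}{N_k}.
\end{align*}
\end{lemma}
\begin{proof}
We condition on $\sF_k$. Let $\Psi$ be the quantity inside the expectation, and write
$A=\|G_s(x_k)\|$, $w=\tg_k(x_k)-g(x_k)$, $d(t)=x_k(t)-x_k$, $D=D_k$, and $v=v_k$.
Smoothness of $f$ and Lemma~\ref{lem:basic}(iii) give
\begin{align}\label{eq:true}
\phi(x_k(t))-\phi(x_k)\le-w^\top d(t)-D(t)+\tfrac L2\|d(t)\|^2.
\end{align}
Since $|w^\top d(t)|\le t\|w\|^2+D(t)/4$, it follows that
$\Psi\le s\|w\|^2-\frac12D(t_k)+\frac L2\|d(t_k)\|^2$. If $t_k^{\rm init}<c$, then
$t_k\le1/L$, so $\Psi\le s\|w\|^2$ and the claim holds. In all cases,
Lemma~\ref{lem:basic}(i)--(ii) gives $\|d(t_k)\|\le s(A+\|w\|)$, and therefore
\begin{align}\label{eq:crude}
\Psi\le Ls^2A^2+(s+Ls^2)\|w\|^2.
\end{align}
By the choice of $\Gamma$, this proves the claim when $A\le Mv$.

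Suppose now that $t_k^{\rm init}\ge c$ and $A>Mv$. Let $y(t)=x_k-tG_t(x_k)$, which is
$\sF_k$-measurable, and let $\rho=\lambda sv$. Let $\mathcal E$ be the event that
$\|w\|\le\lambda v$ and that, for all $t\in\sT$,
\begin{align*}
|h_k(y(t))-h_k(x_k)|&\le\lambda svA,\\
\sup_{z\in\dom(r)\cap B(y(t),\rho)}|h_k(z)-h_k(y(t))|&\le\lambda(v\rho+C_0L\rho^2).
\end{align*}
Integration along a segment shows that
$\E|h_k(y(t))-h_k(x_k)|\le v\|y(t)-x_k\|\le svA$. Together with
Lemma~\ref{lem:chain} and Markov's inequality, this gives
$\Prob(\mathcal E^c)\le(2|\sT|+1)/\lambda=\gamma$.

Assume that $\mathcal E$ occurs, and let $t\in\sT$. As $M\ge8\lambda/\theta$, we have
$\|w\|\le\lambda v\le\theta A/8$. Thus $\|\tilde G^k_t(x_k)\|\ge A-\|w\|\ge A/2$, and
\begin{align}\label{eq:large}
D(t)\ge cA^2/4,\qquad |w^\top d(t)|\le\theta D(t).
\end{align}
Also $\|x_k(t)-y(t)\|\le t\|w\|\le\rho$. By the choice of $M$,
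\begin{align}\label{eq:accurate}
|h_k(x_k(t))-h_k(x_k)|\le\lambda svA\,(2+C_0sL\lambda)\le\theta cA^2/4\le\theta D(t).
\end{align}
Apply \eqref{eq:true}, \eqref{eq:large}, and \eqref{eq:accurate} at $t=c$. Since
$\tilde\phi_k=\phi-h_k$ and $Lc\le1-\alpha$,
\begin{align*}
\tilde\phi_k(x_k(c))-\tilde\phi_k(x_k)\le
\Big(-1+\frac{1-\alpha}2+2\theta\Big)D(c)\le-\alpha D(c).
\end{align*}
The linesearch therefore stops at some $t_k\in\sT$. Now \eqref{eq:armijo} and
\eqref{eq:accurate} yield
\[
\Psi\le(-\alpha+\theta+\alpha/4)D(t_k)\le-\alpha D(t_k)/2\le-\alpha cA^2/8.
\]
Using this bound on $\mathcal E$ and \eqref{eq:crude} on $\mathcal E^c$, we obtain
\[
\E[\Psi\mid\sF_k]\le-\frac{\alpha c}{16}A^2+\gamma Ls^2A^2+(s+Ls^2)v^2
\le-\frac{\alpha c}{32}A^2+\Gamma v^2.\qedhere
\]
\end{proof}

Lemma~\ref{lem:descent} controls the residual at the start of each period. The term
$D_k(t_k)$ will control its growth during the rest of the period.

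\begin{theorem}[Convergence for $n<2q$]\label{thm:upper}
Suppose that Assumptions~\ref{ass:prox}--\ref{ass:var} hold, $n<2q$, and $p_j\le p$
for all $j$. Let $C_1\triangleq\max\{32/(\alpha c),\,8L_s(1+sL_s)/\alpha\}$. For every
$K\ge1$, Algorithm~\ref{alg:slam} satisfies
\begin{align*}
\E\|G_s(x_{R_K})\|^2\le\frac pK\Big(C_1(\phi(x_0)-\phi_{\inf})
+(C_1\Gamma+1)\sum_{k=0}^{K-1}\frac{\sigma^2}{N_k}\Big).
\end{align*}
In particular, if $N_k=\lceil c_bK\rceil$ with $c_b>0$, then
$\E\|G_s(x_{R_K})\|\le\epsilon$ is attained with $\mathcal O(p\,\epsilon^{-2})$
iterations and $\mathcal O(p^2\epsilon^{-4})$ samples.
\end{theorem}
\begin{proof}
Write $A_k=\|G_s(x_k)\|$, $w_k=\tg_k(x_k)-g(x_k)$, $d_k=x_{k+1}-x_k$, and
$D_k=D_k(t_k)$. By Lemma~\ref{lem:basic}, $A_{k+1}\le A_k+L_s\|d_k\|$ and
$A_k\le\|d_k\|/t_k+\|w_k\|$. As $\|d_k\|^2\le sD_k$,
\begin{align*}
A_{k+1}^2-A_k^2\le2L_sD_k+2L_s\|w_k\|\|d_k\|+L_s^2\|d_k\|^2
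\le2L_s(1+sL_s)D_k+\|w_k\|^2.
\end{align*}
Bound each $A_k^2$ by its value at the start of its period plus these increments. A
period has at most $p$ indices and starts with $t_k^{\rm init}=s\ge c$, so
\begin{align*}
\sum_{k=0}^{K-1}A_k^2\le p\sum_{k=0}^{K-1}\Big(C_1\Big[\frac{\alpha c}{32}A_k^2
\mathbf 1_{\{t_k^{\rm init}\ge c\}}+\frac\alpha4D_k\Big]+\|w_k\|^2\Big).
\end{align*}
Lemma~\ref{lem:descent} shows inductively that each $\phi(x_k)$ is integrable.
Telescoping it bounds the expected sum of the square brackets by
$\phi(x_0)-\phi_{\inf}+\Gamma\sum_{k<K}v_k^2$, which proves the first claim. The
second follows from Jensen's inequality, $\sum_{k<K}1/N_k\le1/c_b$, and the sample
count $K\lceil c_bK\rceil$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that both the restriction $n<2q$ and the dependence on $p$ are needed.
In this section $r\equiv0$, so $G_s=g$.

The construction for $n\ge2q$ works as follows. Each sample has an integer
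\emph{rank}, and each rank contains finitely many samples. A sample can therefore list
all trial points that can arise when it is batched with samples of lower rank, and it
carries a tall, narrow spike at each of them. A small random linear term spreads the
locations of the spikes, so that they contribute little to the moments at any fixed
point. The same linear term steers the trial points onto the spikes.

\begin{lemma}[Spikes]\label{lem:spike}
Let $n\ge2q$, let $S\subset(0,\infty)$ be finite, and let $\eta>0$. There are a
smooth, compactly supported $\omega:\R^n\to[0,1]$, equal to $1$ near the origin, and a
finite set $E\subset B(0,\eta)$ with the following property. If $u$ is uniform on $E$,
then for all $x\in\R^n$ and $b\in S$,
\begin{align*}
\Prob(\omega(x+bu)>0)+\E\|\nabla\omega(x+bu)\|^2+\E\|\nabla^2\omega(x+bu)\|^q\le\eta.
\end{align*}
\end{lemma}
\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on
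$[2,\infty)$. Let $\omega_T(x)=\chi(T^{-1}\log(1/\|x\|))$, with $\omega_T(0)=1$. For
$T\ge1$, its derivatives vanish outside $e^{-2T}\le\|x\|\le e^{-T}$ and satisfy
$\|\nabla\omega_T(x)\|\le C/(T\|x\|)$ and $\|\nabla^2\omega_T(x)\|\le C/(T\|x\|^2)$.
Since $n\ge2q>2$, polar coordinates give
$\int\|\nabla\omega_T\|^2=\mathcal O(T^{-1})$ and
$\int\|\nabla^2\omega_T\|^q=\mathcal O(T^{1-q})$. Thus the integral of
\[
\varphi\triangleq\omega_{T/2}+\|\nabla\omega_T\|^2+\|\nabla^2\omega_T\|^q
\]
tends to zero as $T\to\infty$. Note that $\omega_{T/2}=1$ wherever $\omega_T>0$.

Fix a cube $Q\subset B(0,\eta)$. The average of $\varphi(x+bu)$ over $u\in Q$ is at
most $b^{-n}\mathrm{vol}(Q)^{-1}\int\varphi$. Choose $T$ so that this is at most
$\eta/2$ for all $b\in S$. As $\varphi$ is uniformly continuous, $Q$ can be split into
congruent subcubes on each of which $u\mapsto\varphi(x+bu)$ varies by at most
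$\eta/2$, for all $x$ and all $b\in S$. Take $\omega=\omega_T$, and let $E$ consist of
the centers of the subcubes.
\end{proof}

\begin{lemma}[Ranks]\label{lem:rank}
For each $\delta>0$ there is a distribution on $\{2,3,\ldots\}$ such that, for every
$N\ge1$, the maximum $m_N^*$ of $N$ independent draws satisfies
\begin{align*}
\max\Big\{\E\frac2{m_N^*},\ \Prob(m_N^*<N),\
\Prob(m_N^*\text{ is drawn more than once}),\ \sup_j\Prob(m_N^*=j)\Big\}
\le\frac\delta3e^{-\sqrt N}.
\end{align*}
\end{lemma}
\begin{proof}
Let $m=\lfloor ae^{2/V}\rfloor$, where $V$ is uniform on $(0,1)$ and $a\ge2$ is an
integer. The density of $ae^{2/V}$ at $y>ae^2$ is $2/(y\log^2(y/a))\le1/y$, so
$\Prob(m=j)\le1/j$. Put $\nu_N=\E[1/m_N^*]$, with the convention $m_0^*=a$. For
$N\ge1$, the smallest of $N$ copies of $V$ exceeds $\sqrt{2/N}$ with probability at
most $e^{-\sqrt{2N}}$. Since $1/m\le(2/a)e^{-2/V}$, we obtain
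$\nu_N\le(4/a)e^{-\sqrt{2N}}$, which also holds for $N=0$.

Markov's inequality gives $\Prob(m_N^*\le j)\le j\nu_N$. Hence
$\Prob(m_N^*<N)\le N\nu_N$ and
$\Prob(m_N^*=j)\le(N/j)\Prob(m_{N-1}^*\le j)\le N\nu_{N-1}$. If the maximum is drawn
more than once, some draw equals the maximum of the others, and this has probability
at most $N\nu_{N-1}$. All four quantities are thus at most
$2N\nu_{N-1}\le(8N/a)e^{-\sqrt{2N-2}}$. Since
$\sup_NNe^{\sqrt N-\sqrt{2N-2}}<\infty$, a large $a$ suffices.
\end{proof}

\noindent\textbf{The noise.} Let $n\ge2q$, let $f:\R^n\to\R$ be bounded below with
Lipschitz gradient, and fix $x_0$, $\alpha$, $\beta$, $s$, and $\delta\in(0,1)$. A
sample is a triple $\xi=(m,u,\zeta)$ whose rank $m$ has the distribution of
Lemma~\ref{lem:rank}. Given $m$, the vector $u$ is uniform on a finite set $E_m$.
Given $(m,u)$, the multiplier $\zeta$ equals $1$ with probability $1-1/m$ and $1-m$
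otherwise. Thus $\E[\zeta\mid m,u]=0$ and $|\zeta|\le m$. We set
\begin{align}\label{eq:noise}
F(x,\xi)\triangleq f(x)+W(x,\xi),\qquad
W(x,\xi)\triangleq\zeta\big(u^\top x+U_m(x,u)\big).
\end{align}
The sets $E_m$ and the smooth, compactly supported functions $U_m(\bullet,u)$ are
defined recursively, together with step lengths $\ell_m$. Start with
$\ell_2=\delta/2$, and perform the following steps for $m=2,3,\ldots$
\begin{enumerate}[label=\arabic*.]
\item Let $\sB_m$ be the finite set of functions $f+\frac1N\sum_{i=1}^NW_i$, where
$1\le N\le m$ and each $W_i$ is either zero or $W(\bullet,\xi)$ for a sample of rank
less than $m$. Choose $\Lambda_m$, nondecreasing in $m$, so that each $\psi\in\sB_m$
has a $\Lambda_m$-Lipschitz gradient on $\R^n$ and satisfies
$\|\nabla\psi\|+1\le\Lambda_m$ on $B(x_0,1)$.
\item Let $\tau_m\triangleq\min\{s,\,2(1-\alpha)\beta/\Lambda_m,\,\ell_m/\Lambda_m\}$
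and $\sT_m\triangleq\{s\beta^j\mid j\in\N,\ s\beta^j\ge\tau_m\}$. An \emph{$m$-step} is
a map $x\mapsto x-t\nabla\psi(x)$ with $t\in\sT_m$ and $\psi\in\sB_m$. Let $X_m$ be the
finite set of points reachable from $x_0$ by at most $m$ such maps.
\item With $H_m\triangleq m(s+s^2\Lambda_m)\Lambda_m^2$, define
\begin{align*}
U_m(x,u)\triangleq H_m\sum_{z\in X_m}\sum_{t\in\sT_m}\sum_{N=1}^m
\omega^{(m)}\Big(x-z+\frac tNu\Big).
\end{align*}
Here $\omega^{(m)}$ and $E_m$ come from Lemma~\ref{lem:spike} with
$S=\{t/N\mid t\in\sT_m,\ 1\le N\le m\}$. Neither $H_m$ nor the number of summands
depends on $\eta$. By the union bound and Minkowski's inequality, we can take
$\eta\le\delta/(2m)$ so small that, for all $x$ and for $u$ uniform on $E_m$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\Prob(U_m(x,u)>0)\le\frac1m,\qquad \E[U_m(x,u)]\le\frac1m,\\
\|\nabla U_m(x,u)\|_2\le\frac\delta{2m},\qquad
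\|\nabla^2U_m(x,u)\|_q\le\frac\delta m.
\end{gathered}
\end{equation}
\item Choose $\rho_m>0$ with $\omega^{(m)}=1$ on $B(0,\rho_m)$, and let
\[
\ell_{m+1}\triangleq\min\Big\{\frac{\ell_m}2,\
\frac{\rho_m}{m(1+s\Lambda_m)^m}\Big\}.
\]
\end{enumerate}
The sequence $\{\tau_m\}$ is nonincreasing, and $\sum_m\ell_m\le\delta$. The
construction does not involve $K$, $\{N_k\}$, or $\{p_j\}$.

Let $m_k$ be the largest rank in batch $k$. We call this batch \emph{blocking} if
\begin{enumerate}[label=(\alph*)]
\item $m_k\ge N_k$, and exactly one of its samples has rank $m_k$;
\item $m_k\notin\{m_0,\ldots,m_{k-1}\}$;
\item its sample $(m_k,u,\zeta)$ of largest rank has $\zeta=1$ and
$U_{m_k}(x_k,u)=0$.
\end{enumerate}

\begin{lemma}[Collapse of the stepsize]\label{lem:collapse}
If batches $0,\ldots,k$ are blocking, then $t_k<\tau_{m_k}$ and
$\|x_{k+1}-x_k\|\le\ell_{m_k}$.
\end{lemma}
\begin{proof}
We use induction on $k$ and write $m=m_k$. The ranks $m_0,\ldots,m_k$ are distinct, so
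the induction hypothesis gives $x_0,\ldots,x_k\in B(x_0,\delta)$.

We first locate $x_k$. At most $m-2$ indices $i<k$ have $m_i<m$, and
$\tf_i\in\sB_m$ for each of them by (a). Call $i<k$ \emph{visible} if $m_j<m$ for all
$j\le i$ in the period of $i$. Applying Lemma~\ref{lem:basic}(iv) along that period
gives $t_i\ge\tau_m$. Hence every visible iteration is an $m$-step.

The other iterations are of two kinds. Those with $m_i>m$ have total length at most
$\sum_{j>m}\ell_j\le2\ell_{m+1}$. Each remaining one has $m_i<m$ and is preceded in
its period by an index $j$ with $m_j>m$. Then $t_i\le t_j<\tau_{m+1}$, so its length
is at most $\tau_{m+1}\Lambda_m\le\ell_{m+1}$. The iterations that are not visible
thus have total length at most $m\ell_{m+1}$.

Let $\hat x$ be obtained from $x_0$ by applying, in order, only the $m$-steps of the
visible iterations. Each $m$-step is $(1+s\Lambda_m)$-Lipschitz, so
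\begin{align}\label{eq:shadow}
\|x_k-\hat x\|\le(1+s\Lambda_m)^{m-2}\,m\ell_{m+1}\le\frac{\rho_m}{1+s\Lambda_m}.
\end{align}

We now examine the linesearch. Write $N=N_k\le m$. By (a) and (c),
\[
\tf_k(x)=\psi(x)+\tfrac1N\big(u^\top x+U_m(x,u)\big)
\]
for some $\psi\in\sB_m$ and $u\in E_m$. The function $U_m(\bullet,u)$ is nonnegative
and vanishes at $x_k$, so its gradient vanishes there too. Hence
$\tg_k(x_k)=\nabla\psi(x_k)+u/N$, which has norm at most $\Lambda_m$. Fix $t\in\sT_m$,
and let $z=\hat x-t\nabla\psi(\hat x)\in X_m$. By \eqref{eq:shadow},
\begin{align*}
\Big\|x_k(t)-z+\frac tNu\Big\|
=\big\|(x_k-t\nabla\psi(x_k))-(\hat x-t\nabla\psi(\hat x))\big\|\le\rho_m.
\end{align*}
Therefore $U_m(x_k(t),u)\ge H_m$. Since $x\mapsto\psi(x)+u^\top x/N$ has a
$\Lambda_m$-Lipschitz gradient,
\begin{align*}
\tf_k(x_k(t))-\tf_k(x_k)\ge\frac{H_m}m-\Big(s+\frac{s^2\Lambda_m}2\Big)\Lambda_m^2>0.
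\end{align*}
So \eqref{eq:armijo} fails for every $t\in\sT_m$. It follows that $t_k<\tau_m$ and
$\|x_{k+1}-x_k\|\le\tau_m\Lambda_m\le\ell_m$.
\end{proof}

\begin{theorem}[Nonconvergence for $n\ge2q$]\label{thm:stall}
Let $n\ge2q$ and $r\equiv0$, and let $f:\R^n\to\R$ be bounded below with an
$L_f$-Lipschitz gradient. Fix $x_0\in\R^n$, $s>0$, and $\alpha,\beta,\delta\in(0,1)$.
There is a countably supported noise model for $f$ that satisfies
Assumptions~\ref{ass:prox}--\ref{ass:var} with $L=L_f+\delta$ and $\sigma=\delta$,
and has the following property. For all batch sizes $\{N_k\}$, all periods $\{p_j\}$,
and all $K\ge1$, Algorithm~\ref{alg:slam} satisfies
\begin{align*}
\Prob\Big(\max_{k\le K}\|x_k-x_0\|\le\delta\Big)\ge
1-\delta\sum_{k=0}^{K-1}(k+1)e^{-\sqrt{N_k}}.
\end{align*}
\end{theorem}
\begin{proof}
Use the model \eqref{eq:noise}. Conditionally on any rank $m$, \eqref{eq:moments} and
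$\|u\|\le\delta/(2m)$ give
\[
\E|W(x,\xi)|\le\|x\|+1,\qquad\|\nabla W(x,\xi)\|_2\le\delta,\qquad
\|\nabla^2W(x,\xi)\|_q\le\delta.
\]
These bounds therefore hold unconditionally. Both $W$ and $\nabla W$ have mean zero
because $\zeta$ is conditionally centered, so Assumption~\ref{ass:var} holds.
Integrating $\nabla^2W$ along segments gives Assumption~\ref{ass:F}.

Condition on $\sF_k$, and let $b_k=\frac\delta3e^{-\sqrt{N_k}}$. By
Lemma~\ref{lem:rank}, (a) fails with probability at most $2b_k$ and (b) fails with
probability at most $kb_k$. If we also condition on the ranks in batch $k$ and (a)
holds, then $x_k$ is fixed, and (c) fails with probability at most $2/m_k$ by
\eqref{eq:moments}. As $\E[2/m_k]\le b_k$, batch $k$ fails to be blocking with
probability at most $(k+3)b_k\le\delta(k+1)e^{-\sqrt{N_k}}$. When all $K$ batches are
blocking, Lemma~\ref{lem:collapse} and (b) bound the total distance traveled by
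$\sum_m\ell_m\le\delta$.
\end{proof}

\begin{remark}[Consequences]\label{rem:cons}
Take $q=2$, $n=4$, $f(x)=\frac12\|x\|^2$, and $\|x_0\|=2$.
\begin{enumerate}[label=(\roman*)]
\item With the batch size $N_k=\lceil c_bK\rceil$ of \cite{Wang2026}, one fixed
problem has $\liminf_{K\to\infty}\E\|G_s(x_{R_K})\|\ge2-\delta$. With the schedule
$N_k=k+1$ of \cite{Wang2025}, the iterates never leave $B(x_0,\delta)$, with
probability $1-\mathcal O(\delta)$.
\item No other tuning restores a guarantee. For any $K$ and any inputs, the choice
$\delta=1/(2K^2)$ gives a problem with $L\le2$, $\sigma\le1$, and
$\E\|G_s(x_{R_K})\|\ge3/4$.
\item For a fixed budget, the noise can be taken finitely supported. Replacing the
rank $m$ by $\min\{m,\bar m\}$ preserves the moment bounds, and it changes the first
$K$ batches with a probability that vanishes as $\bar m\to\infty$.
\item The failure is caused by the linesearch. The mini-batch method with the fixed
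stepsize $1/(2L)$ needs only smoothness of $f$ and Assumption~\ref{ass:var}, so it
solves these problems with $\mathcal O(\epsilon^{-4})$ samples \cite{Ghadimi2016}.
\end{enumerate}
\end{remark}

Below the critical dimension, one batch can still shrink the stepsize at a point
where the residual is small, and the effect lasts until the next reset. This accounts
for the factor $p$ in Theorem~\ref{thm:upper}.

\begin{theorem}[Necessity of resetting]\label{thm:period}
Fix $q\in(1,\infty)$, $\alpha,\beta\in(0,1)$, and $s,L,\sigma>0$, and let
$\mu\triangleq\min\{L/2,\sigma,(1-\alpha)/s\}$. For all positive integers $N$ and
$p\le K$, there are a problem with $n=1$ and $r\equiv0$ satisfying
Assumptions~\ref{ass:prox}--\ref{ass:var} and a point $x_0$ with
$\phi(x_0)-\phi_{\inf}\le\mu$ such that Algorithm~\ref{alg:slam}, with $N_k=N$ and
$p_0=p$, satisfies
\begin{align*}
\Prob\Big(|G_s(x_{R_K})|\ge\frac\mu2\Big)\ge
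\frac{\beta s\mu}{1600}\cdot\frac{p}{K\log(5N)}.
\end{align*}
\end{theorem}
\begin{proof}
Let $g(x)=-\mu\max\{0,\min\{x,2-x\}\}$ and $f(x)=\int_0^xg$. Then $g$ is
$\mu$-Lipschitz and $-\mu\le f\le0$. If $p<64\log(5N)/(\beta s\mu)$, take $F=f$ and
$x_0=1$. The probability is then at least $1/K$, which suffices.

Otherwise, let $x_0=1/(4N)$, let $t$ be the smallest number $s\beta^j$, $j\in\N$, with
$t\mu\ge8\log(5N)/p$, and write $\vartheta=t\mu$. Then $t/\beta\le s$ and
\begin{align}\label{eq:vartheta}
\frac{8\log(5N)}p\le\vartheta<\frac{8\log(5N)}{\beta p}\le\frac{s\mu}8\le\frac18.
\end{align}

\emph{The noise.} Choose a smooth function $\kappa$, compactly supported in
$(-2s,2s)$, with $\kappa(y)=-y$ on $[-t,t]$ and $\kappa=\mu s^2$ on $[t/\beta,s]$.
Choose $\eta_1>0$ with $N\eta_1\sup|\kappa'|\le\mu/2$ and
$2s\eta_1\le\vartheta x_0/2$. Set $\eta_{j+1}=t\eta_j/(4s)$ and
$\kappa_j(y)=\eta_j^2\kappa(y/\eta_j)$. The functions $\kappa_j''$ are bounded by
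$\sup|\kappa''|$ and are supported in the disjoint sets
$\{t\eta_j\le|y|\le2s\eta_j\}$. Define
\begin{align*}
F(x,\xi)=f(x)+W(x,\xi),\qquad
W(x,\xi)=\zeta\Big(\frac\mu4x+N\kappa_j(x-x_0)\Big),\qquad\xi=(j,\zeta).
\end{align*}
Here $j$ is uniform on $\{1,\ldots,J\}$. Independently, $\zeta$ takes each of the
values $\pm1$ with probability $1/(16N)$ and is zero otherwise. The noise is centered
and $|W'|\le\mu\le\sigma$. For large $J$,
$\E|W''(x,\xi)|^q\le N^q\sup|\kappa''|^q/J\le(L/2)^q$ at every $x$. Hence all three
assumptions hold.

Let $Z_k$ count the samples with $\zeta\ne0$ in batch $k$, and let $S_k$ be the sum of
their signs. Consider the event
\[
\mathcal E=\{Z_0=S_0=1\}\cap\{Z_1+\cdots+Z_k\le k/2\text{ for all }1\le k<p\}.
\]
Its first part has probability
$\frac1{16}(1-\frac1{8N})^{N-1}\ge\frac7{128}$. The running means of $Z_1,Z_2,\ldots$
form a nonnegative reverse martingale with mean $1/8$, so the second part has
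probability at least $3/4$ by Doob's maximal inequality. By independence,
$\Prob(\mathcal E)\ge1/25$. We work on $\mathcal E$ from now on.

\emph{The first iteration.} For some $j$ and all $|y|\le2s\eta_1$, we have
$\tf_0(x_0+y)-\tf_0(x_0)=\kappa_j(y)-\mu y^2/2$. Thus $\tg_0(x_0)=-\eta_j$, and a trial
stepsize $t'$ changes $\tf_0$ by $\eta_j^2(\kappa(t')-\mu t'^2/2)$. This is positive
for $t'\in[t/\beta,s]$ and at most $-t\eta_j^2$ for $t'=t$. Hence $t_0=t$ and
$x_0\le x_1<1/2$.

\emph{The rest of the period.} We claim that if $1\le k<p$ and
$x_1,\ldots,x_k\le1$, then $t_k=t$ and
\begin{align}\label{eq:growth}
x_{k+1}=x_k+\vartheta(x_k-x_0S_k)\ge x_0+\frac\vartheta2\sum_{i=1}^kx_i.
\end{align}
We use induction on $k$. Let $\psi_k(x)=f(x)+\mu x_0S_kx$ and
$I=[x_0+\vartheta x_0/2,\infty)$. For $k=1$ we have $Z_1=0$, so $\tf_1=\psi_1$. For
$k\ge2$, we have $x_k\in I$ by induction, and $\tf_k=\psi_k$ on a neighborhood of $I$.
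In both cases the first trial point is
\[
x_k+\vartheta(x_k-x_0S_k)=x_1+\vartheta\sum_{i=1}^k(x_i-x_0S_i).
\]
Since $x_0\sum_{i=1}^kS_i\le kx_0/2\le\frac12\sum_{i=1}^kx_i$, this point obeys the
lower bound in \eqref{eq:growth} and lies in $I$. The test \eqref{eq:armijo} is
therefore the test for $\psi_k$, whose gradient is $\mu$-Lipschitz. It succeeds
because $t\le(1-\alpha)/\mu$, which proves the claim.

As long as \eqref{eq:growth} applies, it gives $x_{k+1}\ge x_0(1+\vartheta/2)^k$ and
$x_{k+1}\le x_k+2\vartheta$. By \eqref{eq:vartheta},
$x_0(1+\vartheta/2)^{p-1}\ge x_0e^{\vartheta p/8}>1$, so an iterate of index at most
$p$ exceeds $1$. Before this happens, the iterates cross $[1/2,1]$ with increments of
at most $2\vartheta$. The number of indices $k<p$ with $x_k\in[1/2,1]$ is thus at
least
\[
\Big\lfloor\frac1{4\vartheta}\Big\rfloor\ge\frac1{8\vartheta}
\ge\frac{\beta p}{64\log(5N)}.
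\]
Each such index has $|g(x_k)|\ge\mu/2$. Multiplying by $\Prob(\mathcal E)/K$ and using
$s\mu\le1$ completes the proof.
\end{proof}

Adding variables on which $F$ does not depend extends Theorem~\ref{thm:period} to
every dimension. For $n<2q$, $N_k=\lceil c_bK\rceil$, and a constant period $p\le K$,
the worst-case value of $\E\|G_s(x_{R_K})\|^2$ therefore lies between
$\Omega(p/(K\log K))$ and $\mathcal O(p/K)$. Suppose that there is no reset, or that
$p$ is a fixed fraction of $K$, as proposed in \cite{Wang2025} under uniform
smoothness. Then the worst-case expected residual is $\Omega(1/\log K)$, and accuracy
$\epsilon$ requires $\exp(\Omega(1/\epsilon))$ iterations.

\section{Conclusion}\label{sec:conclusion}
When the sampled gradients are Lipschitz in $q$th mean, \SLAM{} admits a complexity
guarantee exactly when $n<2q$. In that range, bounded resetting periods preserve the
orders $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-4})$ of \cite{Wang2026},
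although our constants are larger. Outside it, one sample can block the linesearch in
a batch of any size. Two limitations should be noted. The samples in
Theorem~\ref{thm:stall} are nonconvex and are tailored to $x_0$ and the linesearch
parameters, so the theorem says nothing about convex samples.
Theorem~\ref{thm:period} concerns the uniformly chosen output used in
\cite{Wang2025,Wang2026}, and it leaves a logarithmic gap to
Theorem~\ref{thm:upper}.

\end{document}
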